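\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wh}{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{again}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{A Short Proof of the Gaussian Limit \\ for One-Shot Privacy Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the one-shot auditing theorem of Koskela and Mohammadi, which says that the scores of $2n$ random canaries in a single run of the Gaussian mechanism on $\R^d$ approach independent Gaussians in total variation. The proof consists of one Kullback--Leibler computation and two second moments. It also weakens the assumption $d=\omega(n^3\log n)$ to $d=\omega(n^2)$ and removes a logarithm from the assumption on the data. We show that the resulting conditions are necessary. The other theorem of the same paper asserts an $\mathcal{O}(n^{-1/3})$ rate for histogram estimates of the hockey-stick divergence. We show that this is false as stated, and we prove it under integrability conditions that hold for the Gaussian, subsampled Gaussian and Laplace mechanisms.
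\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} bounds the effect that one record can have on the output distribution of an algorithm. An audit measures this effect experimentally, by comparing the scores of records that were included in the input with the scores of records that were left out.

Suppose that the auditor can run the algorithm only once, as is typical in federated learning. The auditor may then insert many random unit vectors, called \textit{canaries}, and score each by its inner product with the output. All of these scores depend on the same output. When may they nevertheless be treated as independent samples?

This way of auditing is due to \citet{andrew2024}. For the Gaussian mechanism they prove that fitting a normal distribution to the scores recovers the correct privacy parameter, and they express the belief that the scores are jointly close to an isotropic Gaussian. \citet{koskela2024} prove such a statement in total variation, and use it to justify an audit by histograms. Among later works, \citet{agrawal2026} obtain a Gaussian limit for an individual score as the number of training steps grows, and \citet{koskela2026} gives confidence bounds for audits with independent scores. These address different questions, and the original proof of the joint limit is the only one we know of.

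There are two theorems in \citet{koskela2024}. We take the joint Gaussian limit (their Theorem~17) as the main one, and prove a stronger form of it. The convergence rate for histograms (their Theorem~12) cannot be proved at its stated strength, because the Cauchy density is a counterexample. For that result we prove a corrected statement.

The tools we use are classical. They are the inequality of \citet{bretagnolle1979} and the Gram--Schmidt factorization of a determinant, which \citet{rouault2007} studies in detail for random unit vectors. The log-determinant of a random Gram matrix also appears as a relative entropy in the work of \citet{bubeck2018} on Wishart matrices. Our treatment of histograms adapts the $L_1$ theory of \citet{devroye1985}, where the role of $\int\sqrt{P}$ in both upper and lower bounds is well known. Our contribution is the application of these tools to the auditing theorems.

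Section~\ref{sec:background} collects the background. Section~\ref{sec:oneshot} states the main theorem and compares the two proofs, and Section~\ref{sec:hist} deals with histograms. The whole proof of the main theorem is Lemma~\ref{lem:gauss} together with Appendix~\ref{app:main}.

In summary, we obtain the following:
\begin{itemize}
\item An elementary proof of the joint Gaussian limit, with an explicit bound for all $n$ and $d$, under conditions that are necessary and sufficient.
\item A counterexample to the stated histogram rate, and a short proof of a corrected version.
\item Consistency of the one-shot histogram audit for any growing number $n=o(d)$ of canaries.
\end{itemize}

\section{Background} \label{sec:background}

\subsection{Hockey-Stick Divergence}

We use the same letter for a distribution and its density. We write $[t]_+=\max\{t,0\}$, $\norm{\cdot}$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The hockey-stick divergence of order $\alpha\ge0$ is
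\begin{equation} \label{eq:hs}
H_\alpha(P\|Q)=\int[P-\alpha Q]_+=\sup_E\,\big(P(E)-\alpha Q(E)\big),
\end{equation}
where $E$ ranges over measurable sets. A mechanism is $(\varepsilon,\delta)$-DP when $H_{\ee^\varepsilon}\le\delta$ for its output distributions on every pair of neighboring datasets. The case $\alpha=1$ is the total variation distance $\TV(P,Q)$.

\subsection{Total Variation Distance Between Gaussians}

The following is the Bretagnolle--Huber inequality for two Gaussians. We include the standard derivation \citep[see][Sec.~2.4]{tsybakov2009}.

\begin{lem} \label{lem:gauss}
Let $P=\N(b+m,\sigma^2G)$ and $Q=\N(b,\sigma^2I_k)$, where $b,m\in\R^k$, $\sigma>0$, and $G$ is positive definite with unit diagonal. Then
$$
\TV(P,Q)^2\le 1-\sqrt{\det G}\;\ee^{-\norm{m}^2/(2\sigma^2)}.
$$
\end{lem}
\begin{proof}
Write $\KL=\E_P\log(P/Q)$. By the Cauchy--Schwarz and Jensen inequalities,
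$$
1-\TV(P,Q)^2=\int\min\{P,Q\}\int\max\{P,Q\}
\ge\Big(\E_P\sqrt{Q/P}\Big)^2\ge\ee^{-\KL}.
$$
Inserting the densities gives $2\,\KL=\norm{m}^2/\sigma^2+\operatorname{tr}G-k-\log\det G$, and $\operatorname{tr}G=k$.
\end{proof}

\section{Gaussian Approximation of Random Canary Scores} \label{sec:oneshot}

\subsection{Problem Formulation} \label{sec:setting}

Fix $\sigma>0$ and a vector $X\in\R^d$, the sum of the data. Let $c_1,\ldots,c_{2n}$ be independent and uniform on the unit sphere $\mathbb{S}^{d-1}$. Give $n$ of them the label $b_i=1$ (training canaries) and the others the label $b_i=0$ (test canaries), in any fixed order. The output of the mechanism and the scores are
$$
\theta=X+\sum_{j=1}^{2n}b_jc_j+Z,\qquad S_i=\langle c_i,\theta\rangle,
$$
where $Z\sim\N(0,\sigma^2I_d)$ is independent of the canaries. For $1\le k\le 2n$, define
$$
T_k=\TV\Big(\mathrm{Law}(S_1,\ldots,S_k\mid c_1,\ldots,c_{2n}),\;
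\N\big((b_1,\ldots,b_k),\sigma^2I_k\big)\Big).
$$
This is a function of the canaries. In limits as $d\to\infty$, both $n$ and $X$ may depend on $d$, while $\sigma$ is fixed. Theorem~17 of \citet{koskela2024} states that $T_{2n}\to0$ in probability if
\begin{equation} \label{eq:old}
n\to\infty,\qquad d=\omega(n^3\log n),\qquad
\norm{X}=o\Big(\sqrt{d/(n\log n)}\Big).
\end{equation}
Averaging over the canaries shows that the unconditional law of $(S_1,\ldots,S_k)$ is within total variation distance $\E T_k$ of the same Gaussian. An upper bound on $\E T_k^2$ therefore controls that law as well.

\subsection{Convergence Result for the Scores}

\begin{thm} \label{thm:main}
For all $n,d\ge1$ and $1\le k\le2n$,
$$
\E\,T_k^2\le\frac{k}{2d}\left(k-1+\frac{n+\norm{X}^2}{\sigma^2}\right).
$$
In particular, $T_{2n}\to0$ in mean square and in probability if $d=\omega(n^2)$ and $\norm{X}=o(\sqrt{d/n})$.
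\end{thm}

These two conditions follow from~\eqref{eq:old}, so the original theorem is contained in Theorem~\ref{thm:main}. They cannot be weakened further.

\begin{lem} \label{lem:sharp}
If $T_{2n}\to0$ in probability, then $n(n+\norm{X}^2)/d\to0$.
\end{lem}

\subsection{Relation to the Existing Proof}

Both proofs start from the fact that, given the canaries, the scores are Gaussian with covariance $\sigma^2G$, where $G$ is the Gram matrix of the canaries. The original proof bounds every inner product by the largest one, and controls that maximum by a limit theorem for extreme angles \citep{cai2013}. It then separates the mean from the covariance by the triangle inequality, and treats the covariance with the eigenvalue bound of \citet{devroye2018}.

Our proof needs neither of these results. Lemma~\ref{lem:gauss} handles the mean and the covariance together, and it involves $G$ only through its determinant. Gram--Schmidt turns the bound into a sum of squared projections, each of a canary onto something independent of it. Their expectations follow from $\E\,c_ic_i^T=I_d/d$. No maximum is taken, which is why no logarithm appears.

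\section{Histogram-Based Estimation of the Hockey-Stick Divergence} \label{sec:hist}

Let $P$ and $Q$ be densities on $\R$, and draw $n$ samples from each, all independent. Use the bins $[jh,(j+1)h)$, $j\in\mathbb{Z}$. Let $\wh P(x)$ be the number of $P$-samples in the bin containing $x$, divided by $nh$, and define $\wh Q$ in the same way. Then $H_\alpha(\wh P\|\wh Q)$ equals the divergence between the two vectors of bin frequencies.

The function $\bar P=\E\wh P$ is the binwise average of $P$. On each bin, $\abs{P-\bar P}$ is at most the oscillation of $P$. Hence
\begin{equation} \label{eq:bias}
\int\abs{P-\bar P}\le h\,V(P),
\end{equation}
where $V(P)$ is the variation of the function $P$ on $\R$. If $P$ is differentiable with integrable derivative, then $V(P)=\int\abs{P'}$.

\subsection{Difficulties with Heavy Tails}

Theorem~12 of \citet{koskela2024} asserts that, for differentiable $P$ and $Q$ and all $\alpha\ge0$,
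\begin{equation} \label{eq:rate}
\E\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)}=\mathcal{O}(n^{-1/3})
\end{equation}
when $h=\kappa n^{-1/3}$ and $\kappa^3=12/\int(P'^2+Q'^2)$. The proof bounds an $L_1$ norm on $\R$ by the $L_2$ norm, which is not valid on a domain of infinite length. The conclusion can in fact fail.

\begin{lem} \label{lem:counter}
Let $P,Q$ be continuous densities of finite variation, let $\alpha>0$, and let $h=\kappa n^{-1/3}$ for any fixed $\kappa>0$. If $\int_{\{P=\alpha Q\}}\sqrt P=\infty$, then
$$
n^{1/3}\Big(\E H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)\Big)\to\infty.
$$
\end{lem}

For example, take $\alpha=1$ and $P(x)=Q(x)=1/(\pi(1+x^2))$. All derivatives of this density are bounded and square integrable, yet~\eqref{eq:rate} fails. Modifying $Q$ smoothly on a bounded interval gives an example with $P\ne Q$.

\subsection{Corrected Convergence Result}

\begin{thm} \label{thm:hist}
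Let $r(P)=hV(P)+(nh)^{-1/2}\int\sqrt P$. Then $\E\,\TV(P,\wh P)\le r(P)$ and, for all $\alpha\ge0$,
$$
\E\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)}\le r(P)+\alpha\,r(Q).
$$
For arbitrary continuous densities, the left-hand side tends to zero whenever $h\to0$ and $nh\to\infty$.
\end{thm}

Thus convergence holds under the original assumptions. The rate~\eqref{eq:rate} holds for every $\kappa>0$ provided that $V(P)$, $V(Q)$, $\int\sqrt P$ and $\int\sqrt Q$ are finite. This covers finite Gaussian mixtures and Laplace densities. By the Cauchy--Schwarz inequality, it also covers all differentiable densities with bounded support and square integrable derivative. Lemma~\ref{lem:counter} shows that the tail condition is the right one: for a continuous density $P$ of finite variation, \eqref{eq:rate} holds with $Q=P$ and $\alpha=1$ if and only if $\int\sqrt P<\infty$.

\subsection{One-Shot Estimation Using Histograms}

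Theorems~\ref{thm:main} and~\ref{thm:hist} together show that the histogram audit is consistent in the whole range covered by the parametric audit of \citet[Thm.~3.3]{andrew2024}. This extends Corollary~18 of \citet{koskela2024}, which assumes~\eqref{eq:old}. The range is wider than that of Lemma~\ref{lem:sharp} because only small groups of scores need to be nearly independent.

\begin{cor} \label{cor:oneshot}
In the setting of Section~\ref{sec:setting}, suppose that $n\to\infty$ and $\eta=(n+\norm{X}^2)/d\to0$. Let $\wh P$ and $\wh Q$ be the histograms of the training and test scores, with $h\to0$, $nh\to\infty$ and $\eta/h\to0$. Then, for all $\alpha\ge0$,
$$
\E\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha\big(\N(1,\sigma^2)\,\|\,\N(0,\sigma^2)\big)}\to0.
$$
\end{cor}

One admissible bin width is $h=\max\{n^{-1/3},\sqrt\eta\}$.

\section{Conclusions}

The joint Gaussian limit of the canary scores follows from second moments on the sphere. Conditionally on the canaries, it holds exactly when $n(n+\norm{X}^2)=o(d)$. The histogram estimate is consistent for all continuous densities, but its $n^{-1/3}$ rate needs a tail assumption. Like the original one-shot theorem, ours concerns a single release of the Gaussian mechanism. It does not cover adaptive training, where the contribution of the data may depend on the canaries.

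\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2026)]{agrawal2026}
A.~Agrawal, Y.~Wei, J.~Singh, M.~Magdon-Ismail, and V.~Zikas.
Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733, 2026.

\bibitem[Andrew et~al.(2024)]{andrew2024}
G.~Andrew, P.~Kairouz, S.~Oh, A.~Oprea, H.~B. McMahan, and V.~M. Suriyakumar.
One-shot empirical privacy estimation for federated learning. In \emph{ICLR}, 2024. arXiv:2302.03098.

\bibitem[Bretagnolle and Huber(1979)]{bretagnolle1979}
J.~Bretagnolle and C.~Huber.
Estimation des densit\'es: risque minimax. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47:119--137, 1979.

\bibitem[Bubeck and Ganguly(2018)]{bubeck2018}
S.~Bubeck and S.~Ganguly.
Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018. arXiv:1509.03258.

\bibitem[Cai et~al.(2013)]{cai2013}
T.~Cai, J.~Fan, and T.~Jiang.
Distributions of angles in random packing on spheres. \emph{J. Mach. Learn. Res.}, 14:1837--1864, 2013.

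\bibitem[Devroye and Gy\"orfi(1985)]{devroye1985}
L.~Devroye and L.~Gy\"orfi.
\emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.

\bibitem[Devroye et~al.(2018)]{devroye2018}
L.~Devroye, A.~Mehrabian, and T.~Reddad.
The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Koskela(2026)]{koskela2026}
A.~Koskela.
$f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.

\bibitem[Koskela and Mohammadi(2024)]{koskela2024}
A.~Koskela and J.~Mohammadi.
Auditing differential privacy guarantees using density estimation. arXiv:2406.04827, 2024. Also in \emph{IEEE SaTML}, 2025. Theorem numbers refer to the arXiv text.

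\bibitem[Rouault(2007)]{rouault2007}
A.~Rouault.
Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles. \emph{ALEA}, 3, 2007. arXiv:math/0607767.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

\begin{again}{Theorem~\ref{thm:main}}
For all $n,d\ge1$ and $1\le k\le2n$,
$$
\E\,T_k^2\le\frac{k}{2d}\left(k-1+\frac{n+\norm{X}^2}{\sigma^2}\right).
$$
\end{again}

\begin{proof}
If $k>d$, the right-hand side is at least $1$. So let $k\le d$, in which case $c_1,\ldots,c_k$ are almost surely linearly independent. For $i\le k$, let $\Pi_i$ be the orthogonal projection onto the span of $c_1,\ldots,c_{i-1}$, and put
$$
a_i=\norm{\Pi_ic_i}^2,\qquad
m_i=\Big\langle c_i,\;X+\sum_{j\le 2n,\;j\ne i}b_jc_j\Big\rangle.
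$$
Then $S_i=b_i+m_i+\langle c_i,Z\rangle$. Given the canaries, $(S_1,\ldots,S_k)$ is therefore Gaussian with means $b_i+m_i$ and covariance $\sigma^2G$, where $G_{ij}=\langle c_i,c_j\rangle$. By Gram--Schmidt,
$$
\det G=\prod_{i=1}^k\norm{c_i-\Pi_ic_i}^2=\prod_{i=1}^k(1-a_i)\le1,
$$
and so $\sqrt{\det G}\ge\det G$. Lemma~\ref{lem:gauss} now gives
\begin{equation} \label{eq:key}
T_k^2\le1-\prod_{i=1}^k(1-a_i)\,\ee^{-m_i^2/(2\sigma^2)}
\le\sum_{i=1}^k\Big(a_i+\frac{m_i^2}{2\sigma^2}\Big),
\end{equation}
where we used $1-\prod u_j\le\sum(1-u_j)$ for $u_j\in[0,1]$, and $1-\ee^{-t}\le t$.

By symmetry, $\E c_i=0$ and $\E\,c_ic_i^T=I_d/d$. As $c_i$ is independent of the other canaries,
$$
\E a_i=\frac{\E\operatorname{tr}\Pi_i}{d}=\frac{i-1}{d},\qquad
\E m_i^2=\frac1d\,\E\Big\Vert X+\sum_{j\ne i}b_jc_j\Big\Vert^2
=\frac{\norm{X}^2+n-b_i}{d}.
$$
Taking expectations in~\eqref{eq:key} proves the theorem.
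\end{proof}

\section{Proof of Lemma~\ref{lem:sharp}}

\begin{again}{Lemma~\ref{lem:sharp}}
If $T_{2n}\to0$ in probability, then $n(n+\norm{X}^2)/d\to0$.
\end{again}

\begin{proof}
Let $b=(b_i)_{i\le2n}$ and $m=(m_i)_{i\le2n}$, with $m_i$ given by the formula in Appendix~\ref{app:main}. The conditional law of the scores is symmetric about $b+m$. If $m\ne0$, it thus gives mass at least $1/2$ to the half-space $\{s:\langle s-b,m\rangle\ge\norm{m}^2\}$, whose mass under $\N(b,\sigma^2I_{2n})$ is $1-\Phi(\norm{m}/\sigma)$. Hence
\begin{equation} \label{eq:lower}
T_{2n}\ge\Phi(\norm{m}/\sigma)-\tfrac12,
\end{equation}
which is trivially true also for $m=0$.

Put $R=n+\norm{X}^2$, $Y=X+\sum_jb_jc_j$ and $W=\sum_{i:\,b_i=0}\langle c_i,Y\rangle^2$. Then $W\le\norm{m}^2$. The test canaries are independent of $Y$, so $\E W=nR/d$. In the expansion
$$
\norm{Y}^2=R+2\sum_jb_j\langle X,c_j\rangle+2\sum_{j<l}b_jb_l\langle c_j,c_l\rangle,
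$$
the random terms are centered and uncorrelated, as one sees by flipping the sign of a single canary. Therefore
$$
\E\norm{Y}^4=R^2+\frac{4n\norm{X}^2+2n(n-1)}{d}\le3R^2.
$$
For fixed $v$ we have $\E\langle c_i,v\rangle^4=3\norm{v}^4/(d(d+2))$. The Cauchy--Schwarz inequality then gives
$$
\E W^2\le n\sum_{i:\,b_i=0}\E\langle c_i,Y\rangle^4\le\frac{9n^2R^2}{d^2}=9(\E W)^2.
$$
By the Paley--Zygmund inequality, $\mathbb{P}(W\ge\frac12\E W)\ge(\E W)^2/(4\,\E W^2)\ge1/36$. So~\eqref{eq:lower} shows that, with probability at least $1/36$,
$$
T_{2n}\ge\Phi\Big(\sqrt{nR/(2d\sigma^2)}\Big)-\tfrac12.
$$
If $T_{2n}\to0$ in probability, this forces $nR/d\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:counter}}

\begin{again}{Lemma~\ref{lem:counter}}
Let $P,Q$ be continuous densities of finite variation, $\alpha>0$ and $h=\kappa n^{-1/3}$. If $\int_{\{P=\alpha Q\}}\sqrt P=\infty$, then
$n^{1/3}\big(\E H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)\big)\to\infty$.
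\end{again}

\begin{proof}
Put $f=P-\alpha Q$, $\wh f=\wh P-\alpha\wh Q$, $\bar f=\E\wh f$ and $A=\{f=0\}$. Outside $A$, we use Jensen's inequality to get $\E[\wh f]_+\ge[\bar f]_+\ge[f]_+-\abs{f-\bar f}$. On $A$, we use $[\wh f]_+\ge[\wh f-\bar f]_+-\abs{f-\bar f}$. Integrating and applying~\eqref{eq:bias} gives
\begin{equation} \label{eq:counter}
\E H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)
\ge\int_A\E[\wh f-\bar f]_+-h\big(V(P)+\alpha V(Q)\big).
\end{equation}
Fix $x\in A$ with $P(x)>0$. The counts $nh\wh P(x)$ and $nh\wh Q(x)$ are independent binomial variables. By continuity their variances are asymptotic to $nhP(x)$ and $nhQ(x)$, which tend to infinity. By the central limit theorem, $\sqrt{nh}\,(\wh f(x)-\bar f(x))$ converges in law to a centered Gaussian with variance $P(x)+\alpha^2Q(x)=(1+\alpha)P(x)$. Fatou's lemma, applied to the expectation and then to the integral, yields
$$
\liminf_{n\to\infty}\sqrt{nh}\int_A\E[\wh f-\bar f]_+
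\ge\sqrt{\frac{1+\alpha}{2\pi}}\int_A\sqrt P=\infty.
$$
Now multiply~\eqref{eq:counter} by $\sqrt{nh}=\sqrt\kappa\,n^{1/3}$. The last term stays bounded, since $h\sqrt{nh}=\kappa^{3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hist}}

\begin{again}{Theorem~\ref{thm:hist}}
With $r(P)=hV(P)+(nh)^{-1/2}\int\sqrt P$, we have $\E\,\TV(P,\wh P)\le r(P)$ and
$$
\E\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)}\le r(P)+\alpha\,r(Q).
$$
For continuous densities, the left-hand side tends to zero if $h\to0$ and $nh\to\infty$.
\end{again}

\begin{proof}
The supremum in~\eqref{eq:hs} shows that
\begin{equation} \label{eq:lip}
\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha(P\|Q)}\le\TV(P,\wh P)+\alpha\,\TV(Q,\wh Q).
\end{equation}
It is thus enough to treat $\E\,\TV(P,\wh P)=\int\E[P-\wh P]_+$.

Fix $x$, and write $t=P(x)$, $U=\wh P(x)$ and $u=\E U$. Since $nhU$ is binomial, $\E\abs{U-u}\le\sqrt{u/(nh)}$. If $u\le t$, use $[t-U]_+\le t-u+\abs{U-u}$. If $u>t$, use $[t-U]_+\le(t/u)\abs{U-u}$, which holds because $U\ge(t/u)U$. In both cases,
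\begin{equation} \label{eq:pointwise}
\E[P(x)-\wh P(x)]_+\le\abs{P(x)-\bar P(x)}+\sqrt{P(x)/(nh)}.
\end{equation}
Integrating and using~\eqref{eq:bias} gives $\E\,\TV(P,\wh P)\le r(P)$.

If $P$ is continuous, $h\to0$ and $nh\to\infty$, then the right-hand side of~\eqref{eq:pointwise} tends to zero for every $x$. The left-hand side is at most $P(x)$, so dominated convergence proves the last claim.
\end{proof}

\section{Proof of Corollary~\ref{cor:oneshot}}

\begin{again}{Corollary~\ref{cor:oneshot}}
Let $\eta=(n+\norm{X}^2)/d$. If $h\to0$, $nh\to\infty$ and $\eta/h\to0$, then the histograms of the training and test scores satisfy
$$
\E\abs{H_\alpha(\wh P\|\wh Q)-H_\alpha\big(\N(1,\sigma^2)\,\|\,\N(0,\sigma^2)\big)}\to0.
$$
\end{again}

\begin{proof}
Let $P=\N(1,\sigma^2)$, list the training canaries first, and set $k=\min\{n,\lceil(\eta h)^{-1/2}\rceil\}$. Then
$$
kh\ge\min\{nh,\sqrt{h/\eta}\}\to\infty,\qquad k\eta\le\sqrt{\eta/h}+\eta\to0.
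$$
Let $\wh P_k$ be the histogram of $S_1,\ldots,S_k$. The histogram $\wh P$ is the average of the histograms of all $k$-element subsets of the training scores, and each of these has the law of $\wh P_k$. By convexity, $\E\,\TV(P,\wh P)\le\E\,\TV(P,\wh P_k)$.

The quantity $\TV(P,\wh P_k)$ is a $[0,1]$-valued function of $S_1,\ldots,S_k$. Its expectation changes by at most $\E T_k$ when these scores are replaced by independent samples from $P$. Since $(k-1)/d\le\eta$, Theorems~\ref{thm:main} and~\ref{thm:hist} give
$$
\E\,\TV(P,\wh P)\le hV(P)+\frac{\int\sqrt P}{\sqrt{kh}}
+\sqrt{\frac{k\eta\,(1+\sigma^{-2})}{2}}\;\longrightarrow\;0.
$$
The same argument applies to the test scores with $Q=\N(0,\sigma^2)$, and~\eqref{eq:lip} completes the proof.
\end{proof}

\end{document}
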